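\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{H.}
\numberwithin{equation}{section}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\pb}{\bar{p}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\epf}{\hfill$\square$\medskip}
\allowdisplaybreaks

\begin{document}
\title{The critical window of the likelihood ratio scan method in generalized integer-valued autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{14.5truecm}
{\bf Abstract}~The likelihood ratio scan method (LRSM) of Sheng and Wang (2024) screens a count series with a window of radius $h\geq d(\log n)^3$, and then selects change-points among the candidates by minimum description length. We determine how small $h$ can be when the candidate list is not truncated, for geometrically mixing regimes that satisfy their exponential moment condition. Suppose that orders up to some $\pb\geq2$ are fitted and $h=o(n)$. The method is consistent for every model with dispersion below an explicit bound if and only if $h$ grows faster than $(\log n)^5/(\log\log n)^6$. If every true order equals the largest fitted order, the threshold is $(\log n)^3/(\log\log n)^2$. The lower bounds come from Markov chains with Poisson marginals and hold for any scan statistic. They show that the consistency theorem of Sheng and Wang is false as stated. Above the dispersion bound, every model needs a window that is polynomial in $n$, and we find the exact exponent. For first-order fits with dispersion $\phi>3$ it is $(\phi-3)/(\phi+1)$.

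\medskip
{\bf Keywords:} Count time series $\cdot$ Multiple change-points $\cdot$ Likelihood ratio scan $\cdot$ Minimum description length $\cdot$ Lower bound
\end{minipage}
\end{center}

\section{Introduction}
A search over all segmentations of a long time series is expensive. Many procedures therefore screen the series with a local statistic and apply an information criterion only to the points that survive. The LRSM of Yau and Zhao (2016) does this with a likelihood ratio in a moving window and the minimum description length (MDL) criterion of Davis et al.\ (2006). Ng et al.\ (2022) extended it to general time series, and Sheng and Wang (2024) carried it over to the following model for counts.

\begin{definition}
A stationary $\mathbb{N}_0$-valued process with finite mean is a generalized conditional integer-valued autoregression of order $p$, or GCINAR($p$), if
\[
\E(X_t|\F_{t-1})=\beta_0+\sum_{k=1}^p\beta_kX_{t-k},\qquad \F_t=\sigma(X_s,s\leq t).
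\]
A sample $X_1,\dots,X_n$ follows the multiple change-points (MCP-GCINAR) model if there are $0=\tau_0^0<\dots<\tau_{m_0+1}^0=n$ and GCINAR($p_j$) processes $\{X_{t,j}\}_{t\in\mathbb{Z}}$ with $X_t=X_{t,j}$ for $\tau_{j-1}^0<t\leq\tau_j^0$. The number $m_0\geq0$ and the law of each process do not depend on $n$.
\end{definition}

The cost of the scan is governed by the window radius $h$. Sheng and Wang (2024) state that $h\geq d(\log n)^3$ is enough for the scan to find all change-points (their Theorem 1) and for MDL to select the right number (their Theorem 2). The exponent 3 comes from the martingale inequality of Lesigne and Voln\'y (2001), which is sharp for general martingales; see also Fan et al.\ (2012). We ask whether it is the right exponent for the LRSM.

Earlier work does not answer this question. The consistency theorems for MDL of Davis and Yau (2013) and Sheng and Wang (2023) minimize over partitions whose segments all have length proportional to $n$. Diop and Kengne (2021) bound the number of segments in advance. The LRSM offers the criterion segments as short as $h$, in unbounded number. For a change in mean, logarithmic penalties go back to Yao (1988), and Zheng et al.\ (2022) obtain explicit penalty constants in several Gaussian models. Cho and Kirch (2022) give sufficient conditions for two-stage procedures under general noise, with a penalty that dominates the largest squared standardized increment. They, like K\"uhn (2001), observe that heavy tails call for larger penalties. Davis et al.\ (2016) find that MDL can be inconsistent for a different reason, the use of Yule--Walker variance estimates. We know of no earlier necessary condition on the window for the selection step of the LRSM.

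We treat geometrically mixing regimes of length proportional to $n$, with the full candidate list passed to MDL. The contributions are the following.
\begin{itemize}
\item We find the exact order of the critical window, in the worst case over models whose dispersion is below an explicit bound (Corollary \ref{cor}). With $\pb$ the largest fitted order, it is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Tail condition, for some $\epsilon>0$&all $p_j=\pb$&$p_j\leq\pb$, $\pb\geq2$\\
\midrule
$\E e^{\epsilon X\log(e+X)}<\infty$&$(\log n)^3/(\log\log n)^2$&$(\log n)^5/(\log\log n)^6$\\
$\E e^{\epsilon X}<\infty$&$(\log n)^3$&$(\log n)^5/(\log\log n)^2$\\
\bottomrule
\end{tabular}
\end{center}
The first row also holds under the moment condition of Sheng and Wang (2024). Their window can thus be shortened by any factor $o((\log\log n)^2)$, and by no more, when orders cannot be overfitted. When orders can be overfitted, it is too short.
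\item For each model above the dispersion bound we compute an exponent $\gamma^*\in(0,1)$. Windows $n^{\gamma}$ with $\gamma^*<\gamma<1$ are consistent, and windows with $\gamma<\gamma^*$ select a diverging number of change-points (Theorems \ref{thm2} and \ref{thm3}).
\item Both obstructions lie in the selection step. The scan places a candidate within $O_p(1)$ of each change-point however slowly $h$ diverges (Theorem \ref{thm1}).
\end{itemize}
The upper bound rests on an exponential inequality for the quasi-score with the asymptotically exact variance, valid jointly over any number of disjoint intervals. The exponent 5 is attained by a chain whose dependence at lag two is invisible to the conditional mean.

Section 2 describes the procedure and states the theorems. Section 3 discusses tuning and cost, and Section 4 concludes. The proofs are in the Appendix.

\section{Window thresholds for the LRSM in the MCP-GCINAR model}
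Put $\bm x_t=(1,X_{t-1},\dots,X_{t-\pb})^{\top}$, where presample values are set to zero, and $\xi_t(\bt)=\bm x_t^{\top}\bt$. The Poisson quasi-log-likelihood of an interval $T$ of integers is
\[
L(T,\bt)=\sum_{t\in T}\ell_t(\bt),\qquad \ell_t(\bt)=X_t\log\xi_t(\bt)-\xi_t(\bt).
\]
\textbf{\emph{Notations:}}
\begin{itemize}
\item For $1\leq q\leq\pb$, the set $\Theta(q)$ consists of the $\bt=(\beta_0,\dots,\beta_{\pb})^{\top}$ with $\delta\leq\beta_0\leq1/\delta$, all $\beta_k\geq0$, $\sum_{k\geq1}\beta_k\leq1-\delta$, and $\beta_k=0$ for $k>q$. As in Sheng and Wang (2024), the constant $\delta\in(0,1)$ is part of the model. We write $\Theta=\Theta(\pb)$ and $c_q=(q+1)/2$.
\item True pieces are called \emph{regimes} and fitted pieces \emph{segments}. Regime $j$ has parameter $\bt_j$.
\end{itemize}
\textbf{\emph{Assumptions:}}
\begin{assumption}\label{H1}
For each $j$, $1\leq p_j\leq\pb$, $\bt_j$ lies in the relative interior of $\Theta(p_j)$, and $X_{t,j}$ is not almost surely constant.
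\end{assumption}
\begin{assumption}\label{H2}
$\bt_j\neq\bt_{j+1}$ for $1\leq j\leq m_0$.
\end{assumption}
\begin{assumption}\label{H3}
Every regime is longer than $n\epsilon_\tau$, for a constant $\epsilon_\tau>0$.
\end{assumption}
\begin{assumption}\label{H4}
For each $j$, $\E e^{\psi(X_{t,j})}<\infty$, where $\psi(x)=\epsilon_Xx\{\log(e+x)\}^{\nu}$, $\epsilon_X>0$ and $\nu\in\{0,1\}$.
\end{assumption}
\begin{assumption}\label{H5}
The strong mixing coefficients $\alpha(k)$ of each $\{X_{t,j}\}$ decay geometrically.
\end{assumption}
Assumptions H.\ref{H1}--H.\ref{H3} are those of Sheng and Wang (2024), with constant processes excluded for identifiability. They regard H.\ref{H5} as a consequence of H.\ref{H1}; we assume it. Their moment condition is
\begin{equation}\label{SW}
\sup_{\bt\in\Theta(p_j)}\E\exp|\ell_t(\bt)-\E\ell_t(\bt)|<\infty\quad\text{in each regime},
\end{equation}
which implies H.\ref{H4} with $\nu=1$ by Lemma \ref{lem1}.

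\subsection{First Step: the scan needs only a diverging window}
For $h\leq t\leq n-h$ the scan statistic is
\[
S_h(t)=\frac1h\Big\{\max_{\Theta}L((t-h,t],\bt)+\max_{\Theta}L((t,t+h],\bt)-\max_{\Theta}L((t-h,t+h],\bt)\Big\},
\]
and $S_h(t)=0$ for other $t$. A point $\tau\in[h,n-h]$ is a \emph{local maximizer} if it maximizes $S_h$ over $(\tau-h,\tau+h]$. Two local maximizers can be closer than $h$ only if their values tie. To resolve ties we go from left to right and discard any local maximizer closer than $h$ to the last one kept. The remaining points are the \emph{candidates}, and they form the set $\hat\cJ^{(1)}$.

\begin{theorem}\label{thm1}
Suppose H.\ref{H1}--H.\ref{H5} hold, $h\to\infty$ and $3h<n\epsilon_\tau$. Then for $1\leq j\leq m_0$,
\[
\min_{\tau\in\hat\cJ^{(1)}}|\tau-\tau_j^0|=O_p(1).
\]
\end{theorem}
Such localization is known for moving sums in the mean model (Eichinger and Kirch, 2018). It is the starting point for the analysis of the second step.

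\subsection{Second Step: sufficient conditions for the MDL selection}
A set $\cJ\subset\hat\cJ^{(1)}$ of $m$ points cuts $(0,n]$ into segments $T_1,\dots,T_{m+1}$. Given orders $\bm q\in\{1,\dots,\pb\}^{m+1}$, let
\[
{\rm MDL}(\cJ,\bm q)=\kappa_n\Big\{\log\max(m,1)+\sum_{i=1}^{m+1}\big(\log n+\log q_i+c_{q_i}\log|T_i|\big)\Big\}-\sum_{i=1}^{m+1}\max_{\Theta(q_i)}L(T_i,\bt).
\]
The criterion of Sheng and Wang (2024) has $\kappa_n=1$. To see what a heavier penalty achieves, we allow throughout
\begin{equation}\label{kappa}
1\leq\kappa_n\to\kappa\in[1,\infty],\qquad\kappa_n=o\big(\log n/(\log\log n)^2\big).
\end{equation}
Let $\hat m$, $\hat\tau_j$ and $\hat p_j$ describe a minimizer. We call the LRSM \emph{consistent} if $\hat m=m_0$ and $\hat p_j=p_j$ for all $j$ with probability tending to one, and $\hat\tau_j-\tau_j^0=O_p(1)$. The third step of the LRSM moves the selected points without changing their number, so it plays no role here.

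Let $b_n=\log n/(\log\log n)^{\nu}$. Under H.\ref{H4} the largest count is $O_p(b_n)$. Define
\[
h_n^*=\begin{cases}
b_n^2\log n&\text{in Case I: $p_j=\pb$ for all $j$},\\
b_n^4\log n/(\log\log n)^2&\text{in Case II: the $p_j\leq\pb$ are arbitrary}.
\end{cases}
\]
For the stationary process of regime $j$, with $\xi_t=\xi_t(\bt_j)$, the sandwich matrices are
\[
\bm J_j=\E[\bm x_t\bm x_t^{\top}/\xi_t],\qquad\bm I_j=\E[(X_t/\xi_t-1)^2\bm x_t\bm x_t^{\top}].
\]
For $q\geq p_j$, let $\mathcal C_{j,q}$ be the cone of vectors $\bm u$ with $u_k\geq0$ for $p_j<k\leq q$ and $u_k=0$ for $k>q$. The \emph{dispersion} and the \emph{critical exponent} are
\begin{equation}\label{gamma}
\phi_{j,q}=\max_{\bm 0\neq\bm u\in\mathcal C_{j,q}}\frac{\bm u^{\top}\bm I_j\bm u}{\bm u^{\top}\bm J_j\bm u},\qquad
\gamma_j=\max_{p_j\leq q\leq\pb}\frac{\phi_{j,q}-\kappa(2+c_{p_j})}{\phi_{j,q}+\kappa c_q},\qquad\gamma^*=\max_j\gamma_j,
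\end{equation}
with $\gamma_j=-1$ if $\kappa=\infty$. Thus $\gamma^*<0$ exactly when $\phi_{j,\pb}<\kappa(p_j+5)/2$ for all $j$. This is the dispersion bound mentioned above. A conditionally Poisson regime has $\phi_{j,q}=1$.

\begin{theorem}\label{thm2}
Suppose H.\ref{H1}--H.\ref{H5} hold and $3h<n\epsilon_\tau$. The LRSM is consistent if
\[
\kappa_nh/h_n^*\to\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\log h}{\log n}>\gamma^*.
\]
\end{theorem}

\subsection{Lower bound under overdispersion}
The exponent in Theorem \ref{thm2} is sharp for each individual model.

\begin{theorem}\label{thm3}
Suppose H.\ref{H3} holds and regime $j$ satisfies H.\ref{H1}, H.\ref{H4} and H.\ref{H5}. If $\limsup\log h/\log n<\gamma_j$, then $\hat m\to\infty$ in probability.
\end{theorem}

\begin{remark}\rm
Let $\kappa_n=1$. Taking $\bm u=\bt_j$ in (\ref{gamma}) gives $\phi_{j,p_j}\geq\E(X_t-\xi_t)^2/\E X_t$.
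\begin{itemize}
\item Let $X_t=X_{t-1}$ with probability $1/2$, and otherwise draw $X_t$ uniformly from $\{0,K\}$. This bounded chain satisfies (\ref{SW}) and has $\phi_{j,1}\geq3K/8$. Hence $\gamma_j\to1$ as $K\to\infty$, and no window $n^{1-\epsilon}$ serves all bounded models.
\item The sixth regime of Model (C) in Sheng and Wang (2024) has negative binomial thinning with coefficient $0.2$ and geometric innovations with mean 4. For small $s>0$ it obeys $\E(e^{sX_t}|X_{t-1}=x)\leq Ce^{sx/2}$. This geometric drift gives H.\ref{H4} with $\nu=0$ and H.\ref{H5} (Meyn and Tweedie, 2009, Chapter 15). The mean is 5 and the residual variance is $0.24\cdot5+20$, so $\phi_{6,1}\geq4.24$. The LRSM is therefore inconsistent in their Models (C5)--(C9) whenever $h\leq n^{0.23}$.
\end{itemize}
\end{remark}

\subsection{Lower bound without overdispersion}
Fix $\lambda,\beta\in(0,1/(8\pb)]$ and $\delta<\lambda/2$. Let $\pi$ be the law on $\mathbb N_0$ with mean $\lambda$ that is Poisson if $\nu=1$ and geometric if $\nu=0$. We use two stationary Markov chains, one for each case.

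\medskip\noindent\textbf{Model (I).} For each $k=1,\dots,\pb$, put $X_t=X_{t-k}$ with probability $\beta/\pb$. With probability $1-\beta$, draw $X_t$ afresh from $\pi$. This is the discrete autoregression of Jacobs and Lewis (1983), and its order is $\pb$.

\medskip\noindent\textbf{Model (II),} for $\pb\geq2$. Let $Q(y,z)=(1-\beta)\pi(z)+\beta\ind\{z=y\}$. Define $\Gamma_1=0$ and
\[
\Gamma_x(z)=\frac{\ind\{z=x\}}{x}-\ind\{z=1\}+\Big(1-\frac1x\Big)\ind\{z=0\}\quad(x\geq2),\qquad
\Gamma_0=-\sum_{x\geq2}\frac{\pi(x)Q(x,0)}{\pi(0)Q(0,0)}\Gamma_x .
\]
The transition probabilities are
\begin{equation}\label{kernel}
\PP(X_t=z\,|\,X_{t-2}=x,X_{t-1}=y)=Q(y,z)+\beta\lambda\,\ind\{y=0\}\,\Gamma_x(z).
\end{equation}
Each $\Gamma_x$ has total mass zero and first moment zero. The conditional mean is therefore $(1-\beta)\lambda+\beta X_{t-1}$, and the GCINAR order is one.

\begin{theorem}\label{thm4}
Models (I) and (II) have marginal law $\pi$ and satisfy H.\ref{H1}, H.\ref{H4} and H.\ref{H5}. For $\nu=1$ they also satisfy (\ref{SW}). For either model, with $h_n^*$ taken from the corresponding case, there is a constant $D>0$ with the following property. If H.\ref{H3} holds, one regime follows that model, and
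\[
\kappa_nh\leq Dh_n^*,
\]
then $\hat m\to\infty$ in probability. The same holds along subsequences. The parameters $\lambda,\beta$ can be chosen so that $D$ is arbitrarily large while the dispersion $\phi_{j,\pb}$ is arbitrarily close to one.
\end{theorem}

Theorems \ref{thm2} and \ref{thm4} together give an exact criterion.

\begin{corollary}\label{cor}
Fix $\nu$, $\pb$ and one of the two cases, with $\pb\geq2$ in Case II. Let $h=o(n)$ and let (\ref{kappa}) hold. The LRSM is consistent for every model of that case satisfying H.\ref{H1}--H.\ref{H5} and $\gamma^*<0$ if and only if $\kappa_nh/h_n^*\to\infty$. For $\nu=1$ this remains true when H.\ref{H4} is replaced by (\ref{SW}).
\end{corollary}

\begin{remark}\rm
The two rates have a simple explanation. A burst that adds $A$ to the score raises the quasi-likelihood of a surrounding segment of length about $h$ by about $A^2/h$. This beats the penalty when $\kappa_nh$ is small compared with $A^2/\log n$. Model (I) repeats a value of order $b_n$ about $\log n$ times, so $A\asymp b_n\log n$. Model (II) alternates such a value with zero about $\log n/\log\log n$ times. The score of the superfluous second lag has weight $X_{t-2}/\xi_t$, which is unbounded, so $A\asymp b_n^2\log n/\log\log n$.
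\end{remark}

\begin{remark}\label{rem3}\rm
Model (II) with Poisson marginals meets every assumption of Theorem 2 of Sheng and Wang (2024), yet $\hat m\to\infty$ for $h=d(\log n)^3$ and every $d$. Their proof refers to Sheng and Wang (2023), where short segments are excluded. Changing the first step does not help. Theorems \ref{thm3} and \ref{thm4} hold if $S_h(t)$ is replaced by any function of $X_{t-h-\pb+1},\dots,X_{t+h}$ that is the same for all $t$. They also hold if tied local maximizers are kept or further candidates are added.
\end{remark}

\section{Computational issues}
\subsection{Tuning parameters}
For long series Sheng and Wang (2024) use $h=(\log n)^4/25$, and they suggest pooling the candidates from several multiples of it. By Remark \ref{rem3}, both choices fail asymptotically in Model (II) when $\kappa_n=1$. Theorem \ref{thm2} offers two repairs, each valid whatever the dispersion. For $\nu=1$ one may keep $h=(\log n)^4/25$ and take $\kappa_n\sim\log n/(\log\log n)^3$. For either $\nu$ one may take $h=(\log n)^5$ and let $\kappa_n$ diverge arbitrarily slowly.

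They also mention an optional truncation to the $m_{\max}$ highest candidates. Our theorems, like theirs, concern the untruncated list.

\subsection{Computational complexity}
Refitting every window makes the cost of the scan of order $nh$. With $\kappa_n=1$, $\nu=1$ and order selection, a guarantee for all models below the dispersion bound then costs more than $n(\log n)^5/(\log\log n)^6$. Above the bound the cost is at least $n^{1+\gamma^*-o(1)}$. These figures replace $n(\log n)^3$ for this implementation.

\section{Conclusion and discussion}
The smallest admissible window of the LRSM is set by the MDL step. Below the dispersion bound it is determined, in the worst case, by rare bursts, and allowing one superfluous lag raises the power of $\log n$ from 3 to 5. Above the bound it is determined by Gaussian fluctuations and is polynomial in $n$.

The lower bounds apply to selection by penalized Poisson quasi-likelihood, and not to all estimators. We have not decided the boundary case $\log h/\log n\to\gamma^*$, nor treated weights beyond (\ref{kappa}).

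\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}
We prove seven lemmas and then the theorems. We write ``w.h.p.'' for ``with probability tending to one''. Intervals are subintervals of $(0,n]$, and $c,C$ are positive constants that do not depend on $n$. If the events $A_1,\dots,A_k$ depend on successive intervals of one regime that are at least $g$ apart, induction gives
\begin{equation}\label{mix}
\Big|\PP\Big(\bigcap_iA_i\Big)-\prod_i\PP(A_i)\Big|\leq(k-1)\alpha(g).
\end{equation}

In the lemmas we fix a regime satisfying H.\ref{H1}, H.\ref{H4} and H.\ref{H5}, drop the index $j$, and call its parameter $\bt^0$. In Lemmas \ref{lem1}--\ref{lem5} all quantities are computed from its stationary process. Put
\[
\bm s_t=(X_t/\xi_t-1)\bm x_t,\qquad\bm s(T)=\sum_{t\in T}\bm s_t,\qquad G_q(T)=\max_{\Theta(q)}L(T,\bt)-L(T,\bt^0).
\]
The scores $\bm s_t$ are martingale differences with covariance $\bm I$. Let $\mathbb X_t=(X_t,\dots,X_{t-\pb})$, $Y_t=\max(1,X_{t-1},\dots,X_{t-\pb})$ and $V_t=\max(X_t,Y_t)$. Let $M$ be the least integer with $\psi(M)\geq6\log n$. Then $M\asymp b_n$ and $\PP(V_t>M)=O(n^{-6})$, so $\max_{1\leq t\leq n}V_t\leq M$ w.h.p.

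\begin{lemma}\label{lem1}
The matrices $\E[\bm x_t\bm x_t^{\top}]$ and $\bm J$ are positive definite. Under H.\ref{H1} alone, (\ref{SW}) implies H.\ref{H4} with $\nu=1$.
\end{lemma}
\pf{Lemma \ref{lem1}} Suppose $\bm u^{\top}\bm x_t=0$ a.s.\ for some $\bm u\neq\bm0$. Solving for the most recent lag with a nonzero coefficient and using stationarity, we see that $X_t$ is $\F_{t-1}$-measurable. Then $X_t=\xi_t$, so $\E|X_t-\E X_t|\leq(1-\delta)\E|X_t-\E X_t|$. This contradicts H.\ref{H1}.

For the second claim, the conditional Jensen inequality gives $\E e^{\xi_t\log\xi_t-\xi_t}\leq\E e^{\ell_t(\bt^0)}<\infty$. Since $\xi_t\geq\beta_1X_{t-1}$ and $\beta_1>0$, H.\ref{H4} holds for any $\epsilon_X<\beta_1$.\epf

\begin{lemma}\label{lem2}
Each of the following bounds holds w.h.p., simultaneously for all intervals $T$.
\begin{itemize}
\item[(a)] If $\E e^{f_n(\mathbb X_t)}\leq1$, then $\sum_{t\in T}f_n(\mathbb X_t)\leq C(\log n)^2$.
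\item[(b)] If $f$ is bounded and $\eta>0$, then $|\sum_{t\in T}\{f(\mathbb X_t)-\E f(\mathbb X_t)\}|\leq\eta|T|+C(\log n)^2$.
\item[(c)] Let $B=1$ in Case I and $B=M^{3/2}$ in Case II. Given $\eta>0$, there is a constant $K$ such that $\omega_t=V_t^2\min(V_t^3,B)\ind\{K<V_t\leq M\}$ satisfies $\sum_{t\in T}\omega_t\leq\eta|T|+Ch_n^*$.
\end{itemize}
\end{lemma}
\pf{Lemma \ref{lem2}} (a) This is the usual decoupling along progressions. Let $r=\lceil C_1\log n\rceil$. For each possible value $z$ of $\mathbb X_t$,
\[
\tfrac12\E|\PP(\mathbb X_t=z|\F_{t-r})-\PP(\mathbb X_t=z)|\leq\min\{\alpha(r-\pb),\PP(\mathbb X_t=z)\}.
\]
Sum over $z$ and iterate. Along a progression with step $r$ and at most $n$ terms, the law of the $\mathbb X_t$ is within total variation distance $n\{(M+1)^{\pb+1}\alpha(r-\pb)+\PP(V_t>M)\}$ of the product law. This is $O(n^{-3})$ if $C_1$ is large. Under the product law, the sum of $f_n$ exceeds $3\log n$ with probability at most $n^{-3}$. There are at most $n^2$ such progressions, and each interval is a disjoint union of at most $r$ of them.

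(b) Apply (a) to $c\{\pm(f-\E f)-\eta\}$ with $c$ small.

(c) Let $\Lambda=2BM^2/\psi(M)\leq BM^2/\log n$. Since $x^2/\psi(x)$ increases, $\omega_t/\Lambda\leq\psi(V_t)/2$. From $e^y\leq1+ye^y$ we get, for large $K$,
\[
\E e^{\omega_t/\Lambda}\leq1+\Lambda^{-1}\E\big[V_t^5e^{\psi(V_t)/2}\ind\{V_t>K\}\big]\leq e^{\eta/\Lambda}.
\]
Apply (a) to $(\omega_t-\eta)/\Lambda$, and note that $BM^2\log n=O(h_n^*)$ in both cases.\epf

For $\epsilon\in(0,1)$ write $\bm I_\epsilon=\bm I+\epsilon\bm J$. The next lemma is the main estimate. It compensates most scores by their observed squares, and the remaining ones by a predictable term in the manner of Freedman (1975).

\begin{lemma}\label{lem3}
For each $\epsilon\in(0,1)$ there are positive constants $c(\epsilon),C(\epsilon)$ and events $\Omega_n$ with $\PP(\Omega_n)\to1$ such that, for large $n$,
\begin{equation}\label{expo}
\E\Big[\ind_{\Omega_n}\exp\sum_{i=1}^k\Big\{\bm v_i^{\top}\bm s(T_i)-\tfrac12|T_i|\bm v_i^{\top}\bm I_\epsilon\bm v_i-C(\epsilon)h_n^*|\bm v_i|^2\Big\}\Big]\leq e
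\end{equation}
for all $k$, all disjoint intervals $T_i$, and all vectors with $|\bm v_i|\leq c(\epsilon)(\log n/h_n^*)^{1/2}$. Moreover, w.h.p.,
\begin{equation}\label{crude}
|\bm s(T)|^2\leq C(|T|+h_n^*)\log n\qquad\text{for all }T.
\end{equation}
\end{lemma}
\pf{Lemma \ref{lem3}} Let $\bm v(t)=\bm v_i$ on $T_i$ and $\bm v(t)=\bm0$ elsewhere, and put $y_t=\bm v(t)^{\top}\bm s_t$. In Case I all coefficients of $\bt^0$ are positive, so $|\bm x_t|/\xi_t$ is bounded and $|\bm s_t|\leq CV_t$. In Case II, $|\bm s_t|\leq CV_tY_t$.

Call $t$ \emph{irregular} if we are in Case II and $Y_t>M^{1/2}$, and \emph{regular} otherwise. This classification is $\F_{t-1}$-measurable. Fix $\eta\in(0,1/2)$. The bound on $|\bm v_i|$ is $c(\epsilon)/b_n$ in Case I and $c(\epsilon)\log\log n/b_n^2$ in Case II. So if $c(\epsilon)$ is small and $n$ is large, then on $\{V_t\leq M\}$,
\[
|y_t|\leq\eta\quad\text{for regular }t,\qquad|y_t|\leq\tfrac12\log M\quad\text{for irregular }t.
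\]
Let $\rho_t=\E(|\bm s_t|\ind\{V_t>M\}|\F_{t-1})$. By the Cauchy--Schwarz inequality $\E\rho_t=O(n^{-3})$, so $\sum_{t\leq n}\rho_t\leq1$ w.h.p. Since $\E(y_t|\F_{t-1})=0$ and $|\bm v(t)|\leq1$,
\[
\E[(1+y_t)\ind\{V_t\leq M\}|\F_{t-1}]\leq1+\rho_t.
\]
For regular $t$ put $U_t=(1+2\eta)y_t^2/2$. Then $e^{y_t-U_t}\leq1+y_t$ whenever $|y_t|\leq\eta$.

For irregular $t$ use $e^y\leq1+y+y^2e^{|y|}/2$. On $\{V_t\leq M\}$ we have $(X_t/\xi_t-1)^2\leq MX_t/\xi_t^2+1$, and the right side has conditional mean at most $CM$. Hence
\[
\tfrac12\E[y_t^2e^{|y_t|}\ind\{V_t\leq M\}|\F_{t-1}]\leq C|\bm v(t)|^2M^{3/2}Y_t^2=:U_t,
\]
and this $U_t$ is predictable. For both kinds of $t$ we obtain $\E[e^{y_t-U_t-\rho_t}\ind\{V_t\leq M\}|\F_{t-1}]\leq1$. Therefore
\begin{equation}\label{super}
\E\prod_{t=1}^ne^{y_t-U_t-\rho_t}\ind\{V_t\leq M\}\leq1.
\end{equation}

It remains to bound the sums of the $U_t$. Take $K$ from Lemma \ref{lem2}(c). If $K<V_t\leq M$, then $U_t\leq C_2|\bm v(t)|^2\omega_t$, with $C_2$ independent of $K$ and $\eta$. This is immediate in Case I. In Case II it holds because $Y_t^2\leq\min(V_t^3,B)$ at regular times and $V_t^3>B$ at irregular times. Times with $V_t\leq K$ are regular for large $n$. For them apply Lemma \ref{lem2}(b) to the entries of $\bm s_t\bm s_t^{\top}\ind\{V_t\leq K\}$, whose mean is at most $\bm I$ in the matrix order. W.h.p., for all choices of intervals and vectors,
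\[
\sum_{t\in T_i}U_t\leq\tfrac12|T_i|\big(\bm v_i^{\top}\bm I\bm v_i+C_3\eta|\bm v_i|^2\big)+Ch_n^*|\bm v_i|^2,
\]
where $C_3$ does not depend on $\eta$. Choose $\eta$ so that $C_3\eta$ is below the least eigenvalue of $\epsilon\bm J$. Let $\Omega_n$ be the event that these bounds hold, that $\max_tV_t\leq M$, and that $\sum_t\rho_t\leq1$. Then (\ref{super}) gives (\ref{expo}).

For (\ref{crude}), take $\epsilon=1/2$ and $k=1$, and let $\bm v_1$ be $\pm c\{\log n/(|T|+h_n^*)\}^{1/2}$ times a coordinate vector. The subtracted terms in (\ref{expo}) are $O(\log n)$. Apply Markov's inequality and a union bound over the $O(n^2)$ choices.\epf

Define $R(T)=\bm s(T)^{\top}\bm I_\epsilon^{-1}\bm s(T)/(2|T|)$.

\begin{lemma}\label{lem4}
If $l_n/(\log n)^2\to\infty$, then w.h.p., for all $|T|\geq l_n$ and $\bt\in\Theta$,
\begin{equation}\label{concave}
L(T,\bt)-L(T,\bt^0)\leq C(1+h_n^*/|T|)\log n-c|T||\bt-\bt^0|^2,
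\end{equation}
where $c,C$ do not depend on the sequence $l_n$. If $l_n/h_n^*\to\infty$, then w.h.p.\ also
\begin{equation}\label{sharp}
G_q(T)\leq\frac{\phi_q+\epsilon}{1-\epsilon}R(T)\qquad\text{for all }|T|\geq l_n\text{ and }q\geq p.
\end{equation}
\end{lemma}
\pf{Lemma \ref{lem4}} For $\bt\in\Theta$ with $|\bt-\bt^0|\leq\rho$,
\[
-\nabla^2\ell_t(\bt)\succeq\frac{X_t\bm x_t\bm x_t^{\top}}{(\xi_t+\rho|\bm x_t|)^2}\ind\{V_t\leq K\}.
\]
The right side is a bounded function of $\mathbb X_t$. Its mean is positive definite for large $K$, and tends to $\bm J$ as $K\to\infty$ and $\rho\to0$. First let $\rho$ be the diameter of $\Theta$. With $\bm u=\bt-\bt^0$, Lemma \ref{lem2}(b) and Taylor's formula bound the left side of (\ref{concave}) by
\[
\bm u^{\top}\bm s(T)-2c|T||\bm u|^2\leq|\bm s(T)|^2/(4c|T|)-c|T||\bm u|^2.
\]
Now (\ref{crude}) gives (\ref{concave}).

If $q\geq p$ and $l_n/h_n^*\to\infty$, then (\ref{concave}) shows that the maximizer over $\Theta(q)$ tends to $\bt^0$ uniformly in $T$. So we may take $\rho$ small and $K$ large, which gives
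\[
G_q(T)\leq\sup_{\bm u\in\mathcal C_q}\big\{\bm u^{\top}\bm s(T)-\tfrac12(1-\epsilon)|T|\bm u^{\top}\bm J\bm u\big\}.
\]
On this cone, $(\bm u^{\top}\bm s(T))^2\leq2|T|R(T)\,\bm u^{\top}\bm I_\epsilon\bm u\leq2|T|R(T)(\phi_q+\epsilon)\bm u^{\top}\bm J\bm u$. This yields (\ref{sharp}).\epf

Part (a) of the next lemma is the familiar scale correction of multiscale testing (D\"umbgen and Spokoiny, 2001). Part (b) is needed because adjacent segments share endpoints, and summing (a) over them would lose the sharp constant.

\begin{lemma}\label{lem5}
Let $l_n/h_n^*\to\infty$, and let $t_0=t_0(n)$ be nonrandom. W.h.p.\ the following hold for intervals of length at least $l_n$.
\begin{itemize}
\item[(a)] $R(T)\leq\log(n/|T|)+\epsilon\log n$ for every $T$.
\item[(b)] For every $k$ and every chain of adjacent intervals $T_1,\dots,T_k$ that starts at $t_0$ and runs to the right, or to the left,
\[
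\sum_{i=1}^kR(T_i)\leq\sum_{i=2}^k\log^+\frac{|T_{i-1}|}{|T_i|}+\epsilon k\log n.
\]
\end{itemize}
\end{lemma}
\pf{Lemma \ref{lem5}} Fix a small $\eta>0$. Say that $T$ has scale $d$ if $2^d\leq|T|<2^{d+1}$. Let $\tilde T$ be its largest subinterval whose endpoints are multiples of $g_d=\lceil\eta2^d\rceil$.

The number $R(T)$ is the maximum over $\bm v$ of $\bm v^{\top}\bm s(T)-|T|\bm v^{\top}\bm I_\epsilon\bm v/2$. By (\ref{crude}), the maximizer lies in a ball of radius $C(2^{-d}\log n)^{1/2}$. Fix a net of this ball with mesh $\eta(2^{-d}\log n)^{1/2}$ and bounded cardinality, and let $\tilde{\bm v}$ be the net point nearest to the maximizer. Since $l_n/h_n^*\to\infty$, all net points are allowed in (\ref{expo}).

Let $\tilde R$ be the expression in braces in (\ref{expo}) for $(\tilde T,\tilde{\bm v})$. Applying (\ref{crude}) to the two pieces of $T\setminus\tilde T$ gives
\[
R(T)-\tilde R\leq C\big\{\eta^2+(2^{-d}(g_d+h_n^*))^{1/2}+2^{-d}h_n^*\big\}\log n\leq\tfrac12\epsilon\log n
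\]
for small $\eta$ and large $n$.

(a) At scale $d$ there are at most $Cn2^{-d}$ pairs $(\tilde T,\tilde{\bm v})$. By (\ref{expo}), the probability that $\Omega_n$ occurs and some pair at some scale has $\tilde R>\log(n2^{-d-1})+\frac12\epsilon\log n$ is $O(n^{-\epsilon/2}\log n)$.

(b) Fix the scales $d_1,\dots,d_k$. There are $O(1)$ possibilities for $\tilde T_1$. Given $\tilde T_{i-1}$, the common endpoint of $T_{i-1}$ and $T_i$ is known to within $g_{d_{i-1}}$. So there are at most $C2^{(d_{i-1}-d_i)_+}$ possibilities for $\tilde T_i$. In all there are at most $C^ke^W$ sequences of pairs, where
\[
W=\log2\sum_{i=2}^k(d_{i-1}-d_i)_+\leq\sum_{i=2}^k\log^+\frac{|T_{i-1}|}{|T_i|}+k\log2.
\]
By (\ref{expo}), the probability that $\Omega_n$ occurs and $\sum_i\tilde R_i>W+\frac13\epsilon k\log n$ for some $k$, some scales and some sequence is at most $e\sum_{k\geq1}(Cn^{-\epsilon/3}\log n)^k$. This tends to zero.\epf

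The last two lemmas serve the lower bounds. They use no property of $S_h(t)$ other than the one named in Remark \ref{rem3}.

\begin{lemma}\label{lem6}
Let $H\geq h+\pb$, and let $U$ be an interval of length $12kH$ inside the regime. There is an event $E(U)\in\sigma(X_t,t\in U)$ on which $U$ contains a candidate, and
\[
\PP(E(U)^c)\leq\{7/8+2\alpha(H)\}^k+k\alpha(H).
\]
\end{lemma}
\pf{Lemma \ref{lem6}} First let $k=1$, and shift time so that $U=(0,12H]$. The maxima of $S_h$ over $(H,2H]$, $(5H,6H]$ and $(9H,10H]$ have the same law. They depend on the data in $(0,3H]$, $(4H,7H]$ and $(8H,11H]$, respectively. By (\ref{mix}), with probability at least $1/8-2\alpha(H)$ the middle one is at least their common median and the other two are at most that median.

On this event the maximum of $S_h$ over $(H,10H]$ is attained at some $t\in(2H,9H]$. This $t$ is a local maximizer, so $(t-h,t]$ contains a candidate. For general $k$, take the union of $k$ translates of the event and apply (\ref{mix}) again.\epf

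Call an interval $T=(s,t]$ in the regime \emph{$\zeta$-profitable} if $s$ and $t$ are candidates and, for some $q$,
\[
G_q(T)\geq\kappa_n\{(2+c_p+\zeta)\log n+c_q\log|T|\}.
\]

\begin{lemma}\label{lem7}
Let H.\ref{H3} hold and let $\zeta>0$. Suppose that every nonrandom sequence of intervals in the regime with lengths of order $n$ contains a $\zeta$-profitable interval w.h.p. Then $\hat m\to\infty$ in probability.
\end{lemma}
\pf{Lemma \ref{lem7}} Fix integers $K$ and $N$. Cut the regime into $K+1$ equal parts, and each part into $N+2$ equal cells. W.h.p.\ the middle third of every cell contains a profitable interval.

If $\hat m\leq K$, some part lies inside one fitted segment $T$. Let $U=(s,t]$, where $s$ and $t$ are candidates in the middle thirds of the first and last cells of that part. We modify the fit as follows. On the two components of $T\setminus U$, keep the fitted order and parameter. Inside $U$, make segments of $N$ profitable intervals, one from each inner cell, with their maximizing parameters. On the other $N+1$ pieces of $U$ use order $p$ and $\bt^0$.

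By (\ref{concave}), the old parameter beats $\bt^0$ on $U$ by at most $C\log n$, where $C$ does not depend on $K$ or $N$. Each profitable interval pays for its own penalty and that of one neighbouring piece, with $\zeta\kappa_n\log n-O(\kappa_n)$ to spare. The old penalty of $T$ pays for one more piece, and two pieces remain. So the criterion decreases by at least
\[
\kappa_n\log n\,\{N\zeta-C-2(1+c_{\pb})-o(1)\}.
\]
This is positive for large $N$, which contradicts minimality. Hence $\PP(\hat m\leq K)\to0$.\epf

\pf{Theorem \ref{thm1}} Write $\tau=\tau_j^0$, and label the adjacent regimes 1 and 2. Their mean log-likelihoods $\Lambda_i(\bt)=\E\ell_t(\bt)$ are smooth and, by Lemma \ref{lem1}, strictly concave. Also $\nabla\Lambda_i(\bt_i)=\bm0$. Put $\Lambda_{21}=\Lambda_2-\Lambda_1$ and
\[
\Psi(u)=\max_\Theta\{(1-u)\Lambda_1+u\Lambda_2\},\qquad0\leq u\leq1.
\]
The maximizer $\bt(u)$ is unique and continuous, $\Psi$ is convex, and $\Psi'(u)=\Lambda_{21}(\bt(u))$. At $\bt_1$, the function $\Lambda_1+\Lambda_2$ has positive derivative towards $\bt_2$. So $\bt(1/2)\neq\bt_1$, and the optimality of $\bt(1/2)$ gives
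\[
g:=\Psi'(1/2)-\Psi'(0)\geq2\{\Lambda_1(\bt_1)-\Lambda_1(\bt(1/2))\}>0.
\]

We apply the ergodic theorem in the space of continuous functions on $\Theta$. The finitely many terms whose lags reach outside their own regime are $O_p(1)$. Uniformly in $0\leq k\leq2h$,
\[
S_h(\tau+k)=s(\min(k/h,1))+o_p(1),\qquad s(u)=\Psi(u)+\Psi(1)-2\Psi((1+u)/2).
\]
By convexity $s'\leq0$, and $s'(0)=-g$. For each $\eta>0$, therefore, w.h.p.\ $S_h(\tau+k)<S_h(\tau)$ for all $\eta h\leq k\leq2h$.

Now let $k\leq\eta h$. Let $\bt_L$ and $\bt_R$ be the maximizers on the two halves of the window at $\tau+k$, and let $\bt_W$ be the maximizer on the whole window at $\tau$. Insert these three values in both statistics. With $U_i=(\tau+ih,\tau+ih+k]$,
\begin{align*}
h\{S_h(\tau+k)-S_h(\tau)\}\leq{}&L(U_0,\bt_L)-L(U_{-1},\bt_L)+L(U_1,\bt_R)-L(U_0,\bt_R)\\
&-L(U_1,\bt_W)+L(U_{-1},\bt_W)\\
={}&k\{\Lambda_{21}(\bt_L)-\Lambda_{21}(\bt_W)+e_k\}.
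\end{align*}
The $U_i$ start at nonrandom points. By stationarity and the ergodic theorem, $\max_{K\leq k\leq h}|e_k|\to0$ in probability as $K\to\infty$, uniformly in $n$. Moreover, $\Lambda_{21}(\bt_L)-\Lambda_{21}(\bt_W)=\Psi'(k/h)-\Psi'(1/2)+o_p(1)$ uniformly in $k$, and this is below $-g/2$ w.h.p.\ if $\eta$ is small. Negative $k$ are treated symmetrically.

It follows that all maximizers of $S_h$ over $[\tau-2h,\tau+2h]$ lie within $O_p(1)$ of $\tau$. W.h.p.\ any one of them is a local maximizer. If it is discarded, then a retained point less than $h$ away ties with it, and that point is also one of these maximizers.\epf

\pf{Theorem \ref{thm2}} The assumptions and (\ref{kappa}) give
\begin{equation}\label{orders}
h/(\log n)^2\to\infty,\qquad(\kappa_n+h_n^*/h)\log n=o(h).
\end{equation}

\emph{Step 1: an idealized criterion.} Let $\tau_j^*$ be the candidate nearest to $\tau_j^0$. Replace each $\tau_j^*$ by $\tau_j^0$, and compute each $\ell_t$ from the stationary process of the regime containing $t$. By Theorem \ref{thm1}, this affects only terms within distance $O_p(1)$ of the points $\tau_j^0$. It changes the criterion by $O_p(1)$, uniformly in $(\cJ,\bm q)$. W.h.p.\ the modified candidates, together with 0 and $n$, are at least $h/2$ apart. It now suffices to show that w.h.p.\ every fit other than the true change-points with the true orders can be improved by at least $c\log n$.

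\emph{Step 2: missed change-points and low orders.} Suppose a segment has a true change-point in its interior. Split it at all such points, and give each piece its true order and parameter. By H.\ref{H2}, the old parameter is bounded away from the true one on at least one piece. By (\ref{concave}) and (\ref{orders}), the likelihood rises by at least $ch$, while the penalty rises by $O(\kappa_n\log n)=o(h)$.

The same argument improves a segment inside regime $j$ that is fitted with an order $q<p_j$, because $\bt_j$ is at a positive distance from $\Theta(q)$.

\emph{Step 3: extra change-points and high orders.} It remains to consider a regime of order $p$ that is cut into $T_1,\dots,T_k$ with orders $q_i\geq p$, where $(k,q_1)\neq(1,p)$. We compare this with a single segment of order $p$ and parameter $\bt^0$. Write $|T_i|=n^{a_i}$, and let $T_{i^*}$ be a longest segment. For fixed $\epsilon$ and large $n$, H.\ref{H3} gives
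\begin{equation}\label{long}
1-a_{i^*}\leq\log(k/\epsilon_\tau)/\log n\leq\epsilon k.
\end{equation}
Put
\[
Z=\sum_{i\neq i^*}(1+c_pa_i)+\sum_{i=1}^k(c_{q_i}-c_p)a_i .
\]
For large $n$ we have $Z\geq k/4$. By (\ref{long}), the excess penalty is at least $(Z-c_p\epsilon k)\kappa_n\log n$. We show that there are constants $\zeta>0$ and $C$, independent of $\epsilon$, such that w.h.p.\ all such fits satisfy
\begin{equation}\label{goal}
\sum_{i=1}^kG_{q_i}(T_i)\leq\{(1-\zeta)Z+C\epsilon k\}\kappa_n\log n.
\end{equation}
Taking $\epsilon$ small then completes the proof.

If $\kappa=\infty$, then (\ref{concave}) bounds each gain by $C(1+h_n^*/h)\log n=o(\kappa_n\log n)$. So (\ref{goal}) holds with $\zeta=1$.

If $\kappa<\infty$, then $h/h_n^*\to\infty$. Choose $\gamma\in[0,1)$ with $\gamma>\gamma^*$ and $h/2\geq n^\gamma$ for large $n$. Then all $a_i\in[\gamma,1]$. Put $w=(2+c_p+c_p\gamma)/(1-\gamma)$. The inequality $\gamma>\gamma^*$ implies
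\[
\phi_q<\kappa\Big\{w+(c_q-c_p)\frac{\gamma}{1-\gamma}\Big\}\qquad(p\leq q\leq\pb).
\]
Write $R(T_i)=r_i\log n$. Lemma \ref{lem5}(a) gives $r_i\leq1-a_i+\epsilon\leq1-\gamma+\epsilon$. By (\ref{sharp}), there is $\zeta\in(0,1)$ such that for small $\epsilon$ and large $n$,
\begin{equation}\label{each}
\frac{G_{q_i}(T_i)}{\kappa_n\log n}\leq(1-\zeta)\{wr_i+(c_{q_i}-c_p)a_i\}+C\epsilon.
\end{equation}

Next, any numbers $a_1,\dots,a_l\in[\gamma,1]$ satisfy
\begin{equation}\label{vertex}
w\sum_{i=2}^l(a_{i-1}-a_i)_+\leq\sum_{i=1}^l(1+c_pa_i).
\end{equation}
Indeed, the left side minus the right side is convex, so it is enough to check the case where every $a_i\in\{\gamma,1\}$. There the descents $(1,\gamma)$ occupy disjoint pairs of indices. Each contributes $w(1-\gamma)=(1+c_p)+(1+c_p\gamma)$ to both sides.

Apply Lemma \ref{lem5}(b) and (\ref{vertex}) to the chain $T_1,\dots,T_{i^*-1}$, which starts at the left end of the regime, and to the chain $T_k,\dots,T_{i^*+1}$, which starts at the right end. Also $r_{i^*}\leq2\epsilon k$ by (\ref{long}). Hence
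\[
w\sum_{i=1}^kr_i\leq\sum_{i\neq i^*}(1+c_pa_i)+C\epsilon k.
\]
Summing (\ref{each}) now gives (\ref{goal}).\epf

\pf{Theorem \ref{thm3}} Here $\gamma_j>0$, so $\kappa<\infty$. Let $q$ attain the maximum defining $\gamma_j$, and put $\phi=\phi_{j,q}$. Choose $\gamma$ strictly between $\limsup\log h/\log n$ and $\gamma_j$. Then choose $r,\epsilon>0$ with
\begin{equation}\label{choice}
(1+\epsilon)r<1-\gamma,\qquad\phi r>\kappa(2+c_p+c_q\gamma).
\end{equation}
Take $\bm u\in\mathcal C_q$ with $\bm u^{\top}\bm J\bm u=1$ and $\bm u^{\top}\bm I\bm u=\phi$.

We build a moderate deviation out of many ordinary ones, a device found in de Acosta (1983). Fix $x$ so large that the standard normal tail at $x$ exceeds $e^{-(1+\epsilon)x^2/2}$. Let $N=\lceil2r\log n/x^2\rceil$, $l=\lceil n^\gamma\rceil$ and $g=\lceil(\log n)^2\rceil$. A trial consists of $N$ blocks of length $l$, each preceded by a gap of length $g$. It succeeds if $\bm u^{\top}\bm s(T)\geq x(\phi l)^{1/2}$ for each of its blocks $T$.

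Stationary ergodic martingale differences with finite variance obey the central limit theorem (Billingsley, 1961). With (\ref{mix}), this shows that a trial succeeds with probability at least $cn^{-(1+\epsilon)r}$. The middle third of a given interval of length of order $n$ holds at least $cn^{1-\gamma}/\log n$ trials. By (\ref{choice}) and (\ref{mix}), one of them succeeds w.h.p.

Apply Lemma \ref{lem6} with $H=h+\pb+g$ and $k=g$, and take a union bound. For some $\gamma'\in(0,\gamma)$, w.h.p.\ every interval of length $n^{\gamma'}$ in the regime contains a candidate. So the successful trial lies in an interval $T$ whose endpoints are candidates, and which consists of the $N$ blocks and at most $N+2$ other pieces of length at most $n^{\gamma'}$. Applying (\ref{crude}) to these pieces gives
\[
|T|=(1+o(1))Nl,\qquad\bm u^{\top}\bm s(T)\geq(1-o(1))Nx(\phi l)^{1/2}.
\]

Let $\varrho=x(\phi/l)^{1/2}$. For large $n$, $\bt^0+\varrho\bm u\in\Theta(q)$. Since $\varrho M\to0$, uniformly on $\{V_t\leq M\}$,
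\[
\ell_t(\bt^0+\varrho\bm u)-\ell_t(\bt^0)\geq\varrho\,\bm u^{\top}\bm s_t-\tfrac12(1+o(1))\varrho^2f_t,\qquad f_t=X_t(\bm u^{\top}\bm x_t/\xi_t)^2\ind\{V_t\leq M\}.
\]
We have $0\leq f_t\leq CM^3$ and $\E f_t\leq1$. For $\eta\in(0,1)$, the inequality $e^y\leq1+(1+\eta)y$ holds on $[0,\eta]$. So Lemma \ref{lem2}(a) applies to $\eta(f_t-1-\eta)/(CM^3)$. With $\eta=1/\log n$ it gives $\sum_{t\in T}f_t\leq(1+o(1))|T|$. Hence
\[
G_q(T)\geq(1-o(1))N\phi x^2/2\geq(\phi r-o(1))\log n.
\]
By (\ref{choice}), $T$ is $\zeta$-profitable for a fixed $\zeta>0$, and Lemma \ref{lem7} applies.\epf

\pf{Theorem \ref{thm4}} \emph{Step 1: the assumptions.} We have $\pi(0)\geq7/8$ and $\pi(1)\geq3\lambda/4$. The weights in $\Gamma_0$ are at most $\pi(x)/\pi(0)\leq2\pi(x)$. So the perturbation in (\ref{kernel}) removes mass at most $2\beta\lambda$ from $z=0$, at most $\beta\lambda$ from $z=1$, and at most $\beta\lambda\pi(z)$ from $z\geq2$. Hence (\ref{kernel}) is a transition law. In both models, whatever the past,
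\begin{equation}\label{minor}
\PP(X_t=0|\F_{t-1})\geq1/2,\qquad\PP(X_t=z|\F_{t-1})\geq\pi(z)/2\quad(z\geq2).
\end{equation}
The first bound gives Doeblin's condition for the chain of $\pb$ consecutive values. So the stationary law is unique and H.\ref{H5} holds.

In Model (I) the marginal $\pi'$ solves $\pi'=(1-\beta)\pi+\beta\pi'$, so $\pi'=\pi$. In Model (II) we have $\sum_x\pi(x)Q(x,0)\Gamma_x=0$, so $\pi(x)Q(x,y)$ is the stationary law of a pair. Assumptions H.\ref{H1} and H.\ref{H4} follow.

For $\bt\in\Theta$ we have $e^{\ell_t(\bt)}\leq X_t!$ and $e^{-\ell_t(\bt)}\leq\delta^{-X_t}e^{1/\delta+Y_t}$. Both bounds are integrable when the marginal is Poisson with mean $\lambda<1$. This proves (\ref{SW}) for $\nu=1$.

As $\beta\to0$ with $\lambda$ fixed, the transition laws tend to $\pi$ uniformly in total variation. So $\mathbb X_t$ converges in law to an independent sample from $\pi$. The marginal is fixed and $\xi_t\geq\lambda/2$, so $\bm I$ and $\bm J$ converge by uniform integrability. Consequently
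\begin{equation}\label{disp}
\phi_{\pb}\to{\rm Var}(\pi)/\lambda\in\{1,1+\lambda\}\qquad(\beta\to0).
\end{equation}

\emph{Step 2: a burst.} Let $x$ be the largest integer with $\pi(x)\geq n^{-1/4}$. Then $x\sim\mu b_n$, where $\mu=1/4$ for $\nu=1$ and $\mu=1/\{4\log(1+1/\lambda)\}$ for $\nu=0$. We define a word, a number $A$ and a lag $i$ for each model.
\begin{itemize}
\item In Model (I), let $N=\lfloor\log n/\{4\log(\pb/\beta)\}\rfloor$, $A=xN/(2\beta)$ and $i=1$. The word consists of $N+1$ copies of $x$ and then $\pb$ zeros.
\item In Model (II), let $N=\lfloor\log n/(4\log\log n)\rfloor$, $A=x^2N/(2\lambda)$ and $i=2$. The word consists of $x$, then $N$ copies of the pair $(0,x)$, and then $\pb$ zeros.
\end{itemize}
Each of the $N$ repetitions has conditional probability at least $\beta/\pb$ in Model (I), and at least $\beta\lambda/(2x)$ in Model (II). By (\ref{minor}), the word has conditional probability at least $n^{-1/2-o(1)}$. In both models $A\sim\sigma(h_n^*\log n)^{1/2}$, where
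\[
\sigma=\frac{\mu}{8\beta\log(\pb/\beta)}\ \text{ in Model (I)},\qquad\sigma=\frac{\mu^2}{8\lambda}\ \text{ in Model (II)}.
\]
Put $D=\sigma^2/\{1920(\pb+4)\}$. Choosing first $\lambda$ and then $\beta$ small makes $D$ as large as we wish and, by (\ref{disp}), the dispersion as close to one as we wish.

Let $H=\lceil Dh_n^*/\kappa_n\rceil+\pb$, $l=240H$ and $\varrho=A/(4l)$. By (\ref{kappa}), $\varrho\to0$ in Model (I) and $\varrho x\to0$ in Model (II). Also $H\to\infty$ and $\varrho^2l\to\infty$. Raising $\beta_i$ by $\varrho$ keeps the parameter in $\Theta$ for large $n$, and changes $\ell_t$ by
\[
\Delta_t=X_t\log(1+\varrho X_{t-i}/\xi_t)-\varrho X_{t-i}.
\]
Suppose the word follows $\pb$ zeros. On the word, $N$ terms have $X_t=X_{t-i}=x$, one term equals $-\varrho x$, and all other terms vanish. In those $N$ terms, $\xi_t\leq\lambda+\beta x$ in Model (I) and $\xi_t\leq\lambda$ in Model (II). Each is therefore at least $(1/\beta-1-o(1))\varrho x$ in Model (I), and at least $(1-o(1))\varrho x^2/\lambda$ in Model (II). In both models the sum of the $\Delta_t$ over the word is at least $\varrho A$ for large $n$.

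\emph{Step 3: the flanks.} Call an interval $U$ of length $l$ \emph{good} if the event $E(U)$ of Lemma \ref{lem6} occurs and $\sum_{t\in T}\Delta_t\geq-\varrho^2l$ for every subinterval $T$ of $U$. Lemma \ref{lem6} with $k=20$ gives $\PP(E(U)^c)<1/8$ for large $n$. With $s_{t,i}$ the score for $\beta_i$,
\[
\Delta_t\geq\varrho s_{t,i}-\frac{\varrho^2}{2}\frac{X_tX_{t-i}^2}{\xi_t^2},\qquad
\E\frac{X_tX_{t-i}^2}{\xi_t^2}\leq\frac{\E X_t^2}{(1-\beta)\lambda}\leq\frac{1+2\lambda}{1-\beta}<2.
\]
By Doob's inequality, the score terms contribute $O_p(\varrho l^{1/2})=o_p(\varrho^2l)$, uniformly over subintervals. The ergodic theorem controls the quadratic terms. So $U$ is good with probability at least $3/4$ for large $n$.

\emph{Step 4: profitable intervals.} A trial succeeds if it consists of a good interval ending in $\pb$ zeros, then the word, and then another good interval. A run of $\pb$ zeros has stationary probability at least $1-\pb\lambda\geq7/8$. So the first requirement has probability at least $1/2$. The word also ends in $\pb$ zeros. By the Markov property, the last requirement has conditional probability at least $1-(1/4)/(7/8)>1/2$. A trial thus succeeds with probability at least $n^{-1/2-o(1)}$.

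An interval of length of order $n$ holds $n^{1-o(1)}$ trials separated by gaps of length $\lceil(\log n)^2\rceil$. By (\ref{mix}), one of them succeeds w.h.p. Let $T$ run from a candidate in its left flank to a candidate in its right flank. Then $\log|T|=O(\log\log n)$, and
\[
G_{\pb}(T)\geq\varrho A-2\varrho^2l=\frac{A^2}{8l}=(\pb+4+o(1))\kappa_n\log n.
\]
Since $c_p\leq\pb$, the interval $T$ is $1$-profitable, and Lemma \ref{lem7} gives $\hat m\to\infty$. Every step remains valid along a subsequence.\epf

\pf{Corollary \ref{cor}} Sufficiency follows from Theorem \ref{thm2} and Lemma \ref{lem1}. Conversely, suppose $\liminf\kappa_nh/h_n^*<\infty$. In Theorem \ref{thm4} choose $\lambda$ and $\beta$ so that $D$ exceeds this lower limit and the dispersion is below 3. Then $\gamma^*<0$ for the model with this single regime, and $\hat m\to\infty$ along a subsequence. Examples with any $m_0\geq1$ are obtained by alternating two such processes with different $\beta$.\epf

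\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12, 788--792.

Cho, H. and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. \emph{Ann. Inst. Statist. Math.} 74. arXiv:1910.12486.

Davis, R. A., Hancock, S. A. and Yao, Y.-C. (2016). On consistency of minimum description length model selection for piecewise autoregressions. \emph{J. Econometrics} 194, 360--368.

Davis, R. A., Lee, T. C. M. and Rodriguez-Yam, G. A. (2006). Structural break estimation for nonstationary time series models. \emph{J. Amer. Statist. Assoc.} 101, 223--239.

Davis, R. A. and Yau, C. Y. (2013). Consistency of minimum description length model selection for piecewise stationary time series models. \emph{Electron. J. Stat.} 7, 381--411.

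de Acosta, A. (1983). A new proof of the Hartman--Wintner law of the iterated logarithm. \emph{Ann. Probab.} 11, 270--276.

Diop, M. L. and Kengne, W. (2021). Piecewise autoregression for general integer-valued time series. \emph{J. Statist. Plann. Inference} 211. arXiv:1911.00989.

D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 124--152.

Eichinger, B. and Kirch, C. (2018). A MOSUM procedure for the estimation of multiple random change points. \emph{Bernoulli} 24, 526--564.

Fan, X., Grama, I. and Liu, Q. (2012). Large deviation exponential inequalities for supermartingales. \emph{Electron. Commun. Probab.} 17. arXiv:1111.1407.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.

Jacobs, P. A. and Lewis, P. A. W. (1983). Stationary discrete autoregressive-moving average time series generated by mixtures. \emph{J. Time Ser. Anal.} 4, 19--36.

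K\"uhn, C. (2001). An estimator of the number of change points based on a weak invariance principle. \emph{Statist. Probab. Lett.} 51, 189--196.

Lesigne, E. and Voln\'y, D. (2001). Large deviations for martingales. \emph{Stochastic Process. Appl.} 96, 143--159.

Meyn, S. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.

Ng, W. L., Pan, S. and Yau, C. Y. (2022). Bootstrap inference for multiple change-points in time series. \emph{Econometric Theory} 38, 752--792.

Sheng, D. and Wang, D. (2023). Change-points analysis for generalized integer-valued autoregressive model via minimum description length principle. arXiv:2307.00466.

Sheng, D. and Wang, D. (2024). Inference for multiple change-points in generalized integer-valued autoregressive model. arXiv:2404.13834.

Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. \emph{Statist. Probab. Lett.} 6, 181--189.

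Yau, C. Y. and Zhao, Z. (2016). Inference for multiple change points in time series via likelihood ratio scan statistics. \emph{J. R. Stat. Soc. Ser. B} 78, 895--916.

Zheng, C., Eckley, I. A. and Fearnhead, P. (2022). Consistency of a range of penalised cost approaches for detecting multiple changepoints. \emph{Electron. J. Stat.} 16. arXiv:1911.01716.
\par\endgroup
\end{document}
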